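# A Square-Root Law for the Number of Tests in Causal Discovery on Path Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many conditional independence tests are needed to learn the E-separation Markov equivalence class of a directed mixed graph (DMG), the graphical model of a cyclic, partially observed stochastic differential equation (SDE). Suppose that $d$ processes are observed, and that feedback and hidden confounding tie them into groups of size at most $m$, with $m$ fixed. With the past–future tests that define E-separation, the optimal number of tests is $\Theta(d^{m+1})$. We then allow arbitrary tests on arbitrarily many time segments. For even $m\ge6$ the optimum drops to $\Theta(d^{m/2+1}/\log^2 d)$, and for every $m\ge 6$ its exponent is $\lfloor m/2\rfloor+1$. One split of the time interval already attains these bounds. Conditioning separately on the past and the future thus takes roughly the square root of the cost, and no further splitting lowers the exponent.

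## 1 Introduction and Related Work

Gene networks, markets and engineered systems evolve in continuous time, contain feedback, and are rarely observed in full. Constraint-based causal discovery learns about such systems from conditional independence tests. On path space each test is expensive and may err, so the number of tests is a basic measure of cost.

Manten et al. (2025a) use the direction of time by splitting each path into a past and a future segment. Manten et al. (2025b) extend this to cycles and hidden processes through *E-separation*. For fully observed systems they give a discovery algorithm that searches over conditioning sets and may take exponentially many tests. Their tests condition on the past and the future of the *same* processes. Kempf et al. (2026) remove this restriction with *W-separation*, and note that E-equivalence of DMGs had not been characterized. Boeken and Mooij (2026) study systems split into several time intervals. These works establish Markov properties for richer and richer tests, but leave open how much the richer tests can save.

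More is known for other independence models. For local independence, Markov equivalence of DMGs is coNP-complete, and learning needs exponentially many tests in the worst case (Mogensen, 2023). Static ancestral graphs of bounded degree can be learned with polynomially many tests (Claassen et al., 2013). The closest result concerns static directed acyclic graphs: if the largest undirected clique of the essential graph has size $s$, then $d^{O(s)}$ tests suffice and $2^{\Omega(s)}$ are necessary (Franquesa Monés et al., 2026). We know of no comparable bounds for path segments.

In this paper, the relevant parameter is the size $m$ of the largest group of processes connected by feedback or confounding. We do not bound degrees.

- **(i)** The tests of Manten et al. (2025b) learn the equivalence class with $\Theta(d^{m+1})$ queries. The lower bound needs no hidden processes.
- **(ii)** Arbitrary segment tests need $\Omega(d^{\lfloor m/2\rfloor+1}/\log^2d)$ queries. This lower bound needs no cycles other than self-loops.
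- **(iii)** For $m\ge6$, W-separation tests attain the bound in (ii), up to a constant for even $m$ and up to a factor $\log^2 d$ for odd $m$.
- **(iv)** For unbounded $m$, a single hidden process forces $\Omega(d\,2^d)$ segment tests.

All lower bounds hold for adaptive, randomized algorithms with set-valued tests.

## 2 Graphs, Separation, and Tests

**Data generating process.** We consider systems
$$\mathrm dX^v_t=\mu^v(X_{[0,t]})\,\mathrm dt+\sigma^v(X_{[0,t]})\,\mathrm dW^v_t$$
with independent noises and initial values. There is an edge $u\to v$ if $X^u$ enters $\mu^v$ or $\sigma^v$. The latent projection onto the set $V$ of $d$ observed processes is a DMG $\mathcal G$. Throughout, every node has a directed self-loop.

**Basic graph terminology.** We write $\mathrm{pa},\mathrm{an},\mathrm{de},\mathrm{sib}$ for parents, ancestors, descendants and siblings (neighbours along $\leftrightarrow$). The self-loops give $D\subseteq\mathrm{pa}(D)$. A set $U$ is *ancestral* if $\mathrm{an}(U)=U$. A *source* (*sink*) of a set $K$ is a node of $K$ with no other parent (child) in $K$. A DMG is *acyclic* if its only directed cycles are self-loops.

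We write $\mathcal G[S]$ for the induced subgraph and $\mathcal G_S$ for the latent projection on $S$. The latter has an edge, with the same end marks, for each nontrivial collider-free walk between nodes of $S$ whose inner nodes lie outside $S$. The two graphs agree if $S$ is ancestral.

The *acyclification* of $\mathcal G$ keeps the self-loops. It has $u\to v$ if $u$ lies outside the strongly connected component of $v$ and is a parent of that component. It has $u\leftrightarrow v$ if the components of $u\ne v$ coincide or are joined by a bidirected edge.

**Definition 2.1 (Districts).** The *districts* of $\mathcal G$ are the connected components of the bidirected part of its acyclification. The class $\mathbb G(d,m)$ consists of the DMGs on $V$ whose districts have at most $m$ nodes.

Without hidden processes, the districts are the strongly connected components.

**$\sigma$-/$d$-Separation.** A walk is *open* given $C$ if its inner colliders lie in $C$ and its inner non-colliders lie outside $C$. Two nodes outside $C$ are *$d$-connected* given $C$ if an open walk joins them. We use two published facts.

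- **(F1)** $\sigma$-separation in a DMG coincides with $d$-separation in its acyclification (Forré and Mooij, 2017; Bongers et al., 2021).
- **(F2)** In an acyclic DMG, let $a,b\notin C$ and $S=\mathrm{an}(\{a,b\}\cup C)$. Then $a,b$ are $d$-connected given $C$ if and only if some sequence in $S\setminus C$ leads from $a$ to $b$ such that any two consecutive members lie in $\mathrm{pa}(D)$ for a common district $D$ of $\mathcal G[S]$ (Richardson, 2003, Theorem 1).

**Tests.** The *lifted graph* $\tilde{\mathcal G}$ with $p$ layers has nodes $v_i$ for $v\in V$ and $0\le i<p$. The node $v_i$ stands for the $i$-th time segment of $X^v$. An edge $u\to v$ lifts to $u_i\to v_j$ for all $i\le j$, and $u\leftrightarrow v$ lifts to $u_i\leftrightarrow v_j$ for all $i,j$.

- A *segment test* chooses any $p$ and any sets $\mathcal A,\mathcal B,\mathcal C$ of lifted nodes. It asks whether $\mathcal A$ and $\mathcal B$ are $\sigma$-separated given $\mathcal C$.
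- A *W-test* has $p=2$, $\mathcal A=A_0$ and $\mathcal B=B_1$, where $A,B\subseteq V$.
- An *E-test* is a W-test with $\mathcal C=C_0\cup(C_1\setminus B_1)$. It asks whether $B$ is *E-separated* from $A$ given $C$.

The graph answers the tests, as a perfect statistical test would under the Markov property and faithfulness. Two DMGs are *equivalent* if they give the same answer to every E-test.

**Definition 2.2 (Test complexity).** $N_E(d,m)$ is the least worst-case number of E-tests with which an adaptive randomized algorithm outputs the equivalence class of every $\mathcal G\in\mathbb G(d,m)$ with probability at least $2/3$. $N_{\rm seg}(d,m)$ is the same number for segment tests.

Both quantities refer to the same target. Implied constants may depend on $m$, and $\log$ is the natural logarithm.

## 3 The Number of Tests Needed to Learn a DMG

### 3.1 E-Separation in Terms of Walks

All proofs are in Appendix A. The first lemma lets us treat cycles as confounding.

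**Lemma 3.1 (Removing cycles).** *A DMG and its acyclification give the same answer to every segment test.*

We therefore work with acyclic DMGs unless stated otherwise. An edge of a walk is *forward* if it has a head at the node visited next. For $a\notin C$, write $a\rightsquigarrow b\mid C$ if some walk from $a$ to $b$ is open given $C$ and contains a forward edge.

**Lemma 3.2 (Walks).**

*(a) $B$ is E-separated from $A$ given $C$ if and only if no $a\in A\setminus C$ and $b\in B$ satisfy $a\rightsquigarrow b\mid C$.*

*(b) For nodes and conditioning sets inside $S$, both $\rightsquigarrow$ and $d$-connection are the same in $\mathcal G$ and $\mathcal G_S$.*

*(c) Let $U$ be ancestral, $a\notin U$ and $b\in U$. Then $a\rightsquigarrow b\mid U$ if and only if $b\in\mathrm{pa}(D)$ for a district $D$ of $\mathcal G[U]$ that has a sibling in $\mathrm{an}(a)\setminus U$.*

### 3.2 Chains and Markov Equivalence

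Our algorithms refine a sequence of ancestral sets, a strategy used for static graphs by Shiragur et al. (2024).

**Definition 3.3 (Chains and cuts).** A *chain* is an ordered partition $(K^1,\dots,K^r)$ of $V$ into *blocks* such that each $P^i=K^1\cup\dots\cup K^i$ is ancestral. The *prefix* of $K^i$ is $P^{i-1}$. The chain is *fine* if each $K^i$ lies in one district of $\mathcal G[P^i]$. A *cut* of a block $K$ is a nonempty proper subset $Y\subset K$ that contains all of its children in $K$.

A cut refines the chain by replacing $K$ with $(K\setminus Y,Y)$.

**Lemma 3.4 (Finding cuts).** *Let $K$ be a block with prefix $P$. Say that $(Q,a)$ succeeds if $\emptyset\ne Q\subset K$, $a\in K\setminus Q$, and $a\not\rightsquigarrow b\mid P\cup Q$ for all $b\in Q$.*

*(a) Given a successful pair, $|K|$ further E-tests yield a cut.*

*(b) If $K$ does not lie in one district of $\mathcal G[P\cup K]$, some pair succeeds with $Q$ inside a district. If this $Q$ is a whole district, it succeeds with every $a\in K\setminus Q$.*

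To pass from a chain to the equivalence class, we use the *profile* of a set $S\subseteq V$,
$$\Phi_{\mathcal G}(S)=\{(D,\mathrm{pa}_{\mathcal G_S}(D)) : D\text{ a district of }\mathcal G_S\}.$$
Districts and their parents also underlie the local Markov property of Richardson (2003) and the static equivalence test of Hu and Evans (2020).

**Theorem 3.5 (Profiles determine the class).** *For acyclic DMGs $\mathcal G,\mathcal G'$ on $V$, the following are equivalent.*

*(i) $\mathcal G$ and $\mathcal G'$ are equivalent.*

*(ii) $\Phi_{\mathcal G}(S)=\Phi_{\mathcal G'}(S)$ for all $S\subseteq V$.*

*(iii) $\Phi_{\mathcal G}(S)=\Phi_{\mathcal G'}(S)$ whenever, in one of the two graphs, $S=V\setminus\mathrm{de}(X)$ for a subset $X$ of a district.*

**Proposition 3.6 (From a chain to the class).** *Let $\mathcal G\in\mathbb G(d,m)$. Given a chain whose blocks have at most $m$ nodes, $O(d^3)$ E-tests determine the class of $\mathcal G$. For $m=1$, $O(d^2)$ suffice.*

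The exponent here does not grow with $m$, so the main cost lies in finding the chain.

### 3.3 Learning with E-Tests

**Theorem 3.7 (E-tests).** *For every fixed $m\ge1$,*
$$N_E(d,m)=\Theta(d^{m+1}).$$
*The upper bound is attained deterministically. The lower bound holds for graphs without bidirected edges.*

The hard instance is a random sequence of feedback groups of size $m$, each feeding all later groups. An E-test finds an independence only if its conditioning set is exactly an initial union of groups.

### 3.4 Learning with Arbitrary Segment Tests

**Theorem 3.8 (Segment tests).** *Fix $m\ge6$ and let $k=\lfloor m/2\rfloor$. If $m$ is even, then*
$$N_{\rm seg}(d,m)=\Theta\!\left(\frac{d^{\,k+1}}{\log^2 d}\right).$$
*If $m$ is odd, the same lower bound holds and $N_{\rm seg}(d,m)=O(d^{k+1})$. The upper bounds use only W-tests. The lower bound holds for acyclic graphs, and for all $m\ge4$.*

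The exponent halves because a W-test cuts a block cheaply unless a single district contains all of its sources and sinks. That district must divide its $m$ nodes between the two ends of the block, and it suffices to guess the smaller end. The district also needs members at distance about $\log d$ from the ends, since otherwise a random conditioning set separates its two parts. This provides $\log d$ ways to succeed and $\log d$ nodes of progress per success.

### 3.5 Large Districts and Local Independence

Without a bound on $m$, the $d^22^{d-1}$ E-tests with singletons $A,B$ determine the class by Lemma 3.2(a). This is close to optimal.

**Proposition 3.9 (Unbounded districts).**

*(a) For even $d$, fully observed graphs in which each node is adjacent to at most three others require $\Omega(2^d/\sqrt d)$ E-tests.*

*(b) Acyclic systems with one hidden process require $\Omega(d\,2^d)$ segment tests.*

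Local independence, represented by $\mu$-separation (Mogensen and Hansen, 2020), avoids the barrier of Theorem 3.8.

**Proposition 3.10 (Instantaneous tests).** *For acyclic $\mathcal G\in\mathbb G(d,m)$, the class is determined by $d^2$ tests of $\mu$-separation and $O(d^3)$ E-tests.*

## 4 Discussion and Conclusion

We have determined how far discovery under E-separation can be accelerated. With the original tests, the optimal exponent is $m+1$. Separate conditioning on past and future lowers it to $\lfloor m/2\rfloor+1$ for $m\ge6$, and no number of time segments lowers it further. The hard graphs in Theorems 3.7 and 3.8 give the same answers under $d$-separation. The stronger Markov property of additive-noise systems (Boeken and Mooij, 2026) therefore does not remove these bounds.

We count tests, not samples or running time. The lower bounds do not cover tests on initial values or methods that fit the coefficients, and the upper bounds assume self-loops. For odd $m\ge7$ a factor $\log^2d$ remains open, and we have not determined the order of $N_{\rm seg}$ for small $m$.

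## Appendix A: Proofs

### A.1 Proofs about Walks

**Proof of Lemma 3.1.** By (F1), it suffices to compare open walks in the acyclification of the lift and in the lift of the acyclification. For a strongly connected component $Z$ of $\mathcal G$, let $\tilde Z$ be the set of all copies of its nodes. The two graphs have the same edges between different sets $\tilde Z$. In both graphs:

- directed edges never lead to an earlier layer;
- an edge entering $\tilde Z$ with a head can be redirected to any node of $\tilde Z$ in the same or a later layer;
- any two nodes of $\tilde Z$ are adjacent, by an edge with a head at the later one if their layers differ.

Take an open walk in one graph and a maximal run $z,\dots,z'$ inside some $\tilde Z$. Call an end of the run *free* if it is an endpoint of the walk or the outer edge has a tail there. A free end is unconditioned and cannot become a collider. From an end that is not free, the run follows directed edges until it meets a collider or reaches a free other end.

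If both ends are free, join them by one edge, or by none if $z=z'$. If neither is free, redirect both outer edges to the later of the two colliders met first from the two sides. Suppose only $z'$ is free. If $z'$ is not earlier than $z$, redirect the entering edge to $z'$. Otherwise the run contains a collider $c$ no earlier than $z$. Redirect the entering edge to $c$, and join $c$ to $z'$ by an edge with a head at $c$.

Treating the runs one at a time gives an open walk in the other graph. ∎

**Proof of Lemma 3.2.** (a) Stop an open walk from $A_0\setminus C_0$ at its first visit to $B_1$ and drop the layer indices. The result is open given $C$, and the edge on which it enters layer 1 is forward. Conversely, lift a walk to layer 0 up to its first forward edge, use that edge to enter layer 1, and stop on first reaching $B_1$.

(b) Contract or expand the collider-free pieces outside $S$. Such a piece contains a forward edge exactly when its last edge is forward.

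(c) An open walk that arrives with a head at a node outside $U$ must continue along directed edges, so it never reaches $U$. A walk that arrives with a tail at a node of $U$ must end there. The open walks with a forward edge are therefore exactly
$$a\leftarrow\dots\leftarrow y\leftrightarrow c^1\leftrightarrow\dots\leftrightarrow c^l,\qquad y\notin U,\quad c^1,\dots,c^l\in U,$$
where either $c^l=b$ or the edge $c^l\leftarrow b$ follows. ∎

### A.2 Proofs about Chains and Markov Equivalence

**Proof of Lemma 3.4.** (a) The set $Y=\{v\in K:a\rightsquigarrow v\mid P\cup Q\}$ contains $a$ and misses $Q$. Its nodes are unconditioned, so a walk to $v\in Y$ extends along every edge $v\to w$. Hence $Y$ is a cut.

(b) Order $K$ topologically. Let $D$ be the district of its first node in $\mathcal G[P\cup K]$, let $Q$ be the longest initial segment inside $D$, and let $a\notin D$ be the next node. Then $U=P\cup Q$ is ancestral and $\mathrm{an}(a)\setminus U=\{a\}$. The children of $Q$ in $U$ lie in $Q\subseteq D$, and $a$ is not a sibling of $D$. Lemma 3.2(c) shows that $(Q,a)$ succeeds. If $Q$ is a whole district, it has no sibling outside $U$, so every $a$ works. ∎

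**Lemma A.1.** *Given a fine chain, $O(d^2)$ E-tests determine $\Phi_{\mathcal G}(V)$.*

*Proof.* Choose $b^i\in K^i$, and let $D^i$ be the district of $\mathcal G[P^i]$ containing $K^i$. The children of $b^i$ in $P^i$ lie in $K^i$. By Lemma 3.2(c), a node $y\notin P^i$ satisfies $y\rightsquigarrow b^i\mid P^i$ exactly when it descends from a sibling of $D^i$ outside $P^i$. We can thus find the first later block containing such a sibling, if there is one, and *link* $K^i$ to it. This is an elimination forest in the sense of Liu (1990).

Links stay inside districts. Conversely, we show by induction on $j$ that each district of $\mathcal G[P^j]$ is connected by links. The district $D^j$ consists of $K^j$ and the districts of $\mathcal G[P^{j-1}]$ with a sibling in $K^j$. If $K^i$ is the last block of one of these, that district equals $D^i$ and has no sibling in $P^{j-1}\setminus P^i$. So $K^i$ is linked to $K^j$. The links therefore determine the districts.

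Let $D$ be a district with last block $K^i$, so that $\mathrm{pa}(D)\subseteq P^i$. For $v\in P^i\setminus D$, we claim that $v\in\mathrm{pa}(D)$ if and only if $v\rightsquigarrow b^i\mid P^i\setminus\{v\}$. A parent gives a walk $v\to\cdot\leftrightarrow\dots\leftrightarrow b^i$. Conversely, take an open walk in $\mathcal G[P^i]$ from its last visit to $v$. All its inner nodes are colliders. They lie in $D$, as do all children and siblings of $b^i$ in $P^i$. So its first edge is directed from $v$ into $D$. ∎

**Proof of Theorem 3.5.** (i)⇒(ii). Start with the one-block chain of $\mathcal G_S$ and refine it by Lemma 3.4 until no pair succeeds. The chain is then fine. Lemmas A.1 and 3.2(b) now give $\Phi_{\mathcal G}(S)$ from E-tests alone.

(ii)⇒(iii) is trivial. For (iii)⇒(i), by symmetry it suffices to show that every relation $a\rightsquigarrow b\mid C$ of $\mathcal G$ holds in $\mathcal G'$. Primes refer to $\mathcal G'$.

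*Step 1: the profiles agree on every $\mathcal G'$-ancestral set $S$.* They agree on $V$, by taking $X=\emptyset$. We use downward induction on $S$.

Fix a district $D$ and put $S_D=V\setminus\mathrm{de}'(D\setminus S)$. Then $S\subseteq S_D$, $S\cap D=S_D\cap D$, and the profiles agree on $S_D$. Pass from $S_D$ to $S$ by deleting one $\mathcal G'$-sink $v\notin D$ at a time. Before each deletion the profiles agree, by induction. So in both projections all children of $v$ lie in the district of $v$, which is disjoint from $D$. Projecting out $v$ therefore leaves all districts inside $D$, and their parents, unchanged. The profiles of $S$ thus agree inside $D$, and $D$ was arbitrary.

*Step 2: $d$-connection in $\mathcal G$ implies $d$-connection in $\mathcal G'$.* Put $S=\mathrm{an}'(\{a,b\}\cup C)$ and split an open walk of $\mathcal G_S$ at its non-colliders. The ends of each piece lie in $\mathrm{pa}(D)$ for a common district $D$. Apply Step 1 and (F2).

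*Step 3: forward edges.* If $b\notin C$, Step 2 and the self-loop at $b$ finish the proof. So let $b\in C$, and put $U=\mathrm{an}'(C)$ and $S=U\cup\mathrm{an}'(a)$. A *detour* at $u\in U\setminus C$ is a walk $u\to\dots\to c\leftarrow\dots\leftarrow u$ along a shortest directed path to $C$ in $\mathcal G'$. Inserting detours turns a walk of $\mathcal G'$ that is open given $U$ into one that is open given $C$.

Let $\pi$ witness $a\rightsquigarrow b\mid C$ in $\mathcal G_S$. We may stop $\pi$ at its first visit to $b$, since an inner visit is a collider and is reached by a forward edge. Let $z$ be the first node on $\pi$ that lies in $U$ and is not an inner collider.

Suppose $z\neq b$, so $z\in U\setminus C$. Step 2 gives walks in $\mathcal G'$ from $a$ to $z$, open given $U$, and from $z$ to $b$, open given $C$. Insert detours in the first walk and join the two by a detour at $z$. This gives $a\rightsquigarrow b\mid C$ in $\mathcal G'$.

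Suppose $z=b$. Then $a\notin U$ and $\pi$ is open given $U$. Call a district of $S$ *split* if it meets $S\setminus U$. We first check that an edge $y\to c$ of $\mathcal G_S$ with $y\notin U$ and $c\in U$ lies inside a district. The node $y$ is a $\mathcal G'$-sink of $U\cup\mathrm{an}'(y)$. By Step 1 it shares a district of that set with $c$, and hence also a district of $S$.

By induction along $\pi$, every node of $U$ that $\pi$ reaches by a forward edge lies in a split district. Let $c$ be the node reached by the last forward edge. It is $b$ or a collider, so $c\in U$, and $b\to c$ is an edge of $\mathcal G_U$. By Step 1, $b\in\mathrm{pa}'(D_0)$ for the district $D_0$ of $c$ in $\mathcal G'[U]$. Since $c$ lies in a split district, $D_0$ has a $\mathcal G'$-sibling in $S\setminus U$. Lemma 3.2(c) gives $a\rightsquigarrow b\mid U$ in $\mathcal G'$, and detours give $a\rightsquigarrow b\mid C$. ∎

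**Proof of Proposition 3.6.** For any $S$, intersecting the blocks with $S$ gives a chain of $\mathcal G_S$. Trying all pairs of Lemma 3.4 makes it fine with $O(d)$ tests. So each profile costs $O(d^2)$ tests. In particular, we obtain a fine chain of $\mathcal G$ and its districts. For $m=1$, the profile of $V$ gives all edges except bidirected loops, which affect no profile.

We next list $O(d)$ sets that include $V\setminus\mathrm{de}(X)$ for every subset $X$ of a district. For each district $D$ and each pair $X^-\subseteq X^+\subseteq D$, start with $U=\emptyset$ and process the blocks in order:

- If $K^i\subseteq D$, add $K^i\setminus X^+$ to $U$.
- Otherwise add, simultaneously, all $w\in K^i$ such that $x\not\rightsquigarrow w\mid U$ for every $x\in X^-\cap P^{i-1}$.

Suppose that $X^+=\mathrm{de}(X)\cap D$, and that $X^-$ consists of the nodes of $X^+$ with no other ancestor in $X^+$. We claim that $U=P^i\setminus\mathrm{de}(X)$ after step $i$. Only the second rule needs proof.

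If $w\in\mathrm{de}(X)$, a directed path from $X^-$ to $w$ avoids $U$. Conversely, take an open walk in $\mathcal G[P^i]$ from its last visit to $x$. The set $U$ is ancestral and contains the other parents of $x$. So the walk has the form $x\leftrightarrow\dots\leftrightarrow y\to\dots\to w$ with $y\notin U$, possibly $y=x$. Then $y\in D\cap P^{i-1}\setminus U\subseteq\mathrm{de}(X)$, so $w\in\mathrm{de}(X)$.

Compute the profile of each listed set, for a total of $O(d^3)$ tests. Any two graphs consistent with the chain and the answers satisfy Theorem 3.5(iii). ∎

**Proof of the upper bound in Theorem 3.7.** Start with the one-block chain. In each block, try all pairs $(Q,a)$ with $|Q|<m$, and one $a$ for each $Q$ with $|Q|=m$. Refine the chain upon success. Each search takes $O(d^m)$ tests, and there are fewer than $2d$ searches. By Lemma 3.4(b) the final chain is fine, so its blocks have at most $m$ nodes. Apply Proposition 3.6. ∎

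### A.3 Proofs of the Lower Bounds

We reveal a random graph in stages, as in lower bounds for parallel search (Karp et al., 1988).

**Lemma A.2 (Staging).** *Let $\xi_1,\dots,\xi_r$ be functions of a random graph, with $r\ge16$. Suppose that for each $g$, each value of $\xi_{<g}$ and each test, there are a default answer and an event "hit" determined by $\xi_{\le g}$ such that*
$$\mathbb P(\text{hit}\mid\xi_{<g})\le\varepsilon,\qquad \mathbb P(\text{no hit, default wrong}\mid\xi_{<g})\le\delta .$$
*Suppose that $\varepsilon\le1/4$, that $r\delta\le\varepsilon/4$, and that no class has probability above $1/8$ given $\xi_{\le r}$. Then learning the class with probability $2/3$ takes more than $r/(16\varepsilon)$ tests.*

*Proof.* Fix the coins of an algorithm that always stops within $r/(16\varepsilon)$ tests. Put $M=\lfloor1/(2\varepsilon)\rfloor\ge1/(4\varepsilon)$ and simulate the algorithm in $r$ stages. Stage $g$ gives default answers until $M$ tests have been answered, the algorithm stops, or a test is a hit. A hit is passed unanswered to the next stage. The state after stage $g$ is a function of $\xi_{\le g}$.

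Given $\xi_{<g}$, the tests that stage $g$ would see without hits are fixed. So the stage is free of hits with conditional probability at least $1/2$, and it gives a wrong answer with probability at most $M\delta$. By comparison with a binomial variable and Chebyshev's inequality, more than $r/4$ stages are free of hits with probability at least $1-4/r$. In that case the algorithm stops during the simulation.

Thus, except with probability $4/r+rM\delta\le3/8$, the true output equals a fixed function of $\xi_{\le r}$. The success probability is at most $1/2$. ∎

**Proof of the lower bound in Theorem 3.7.** By adding isolated nodes, we may assume that $m$ divides $d$. Partition $V$ uniformly at random into an ordered sequence of groups of size $m$. Draw $u\to v$ whenever the group of $u$ is no later than that of $v$. Call a set *initial* if it is the union of an initial sequence of groups. We claim that, for $a\notin C$,
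$$b\text{ is E-separated from }a\text{ given }C\iff C\text{ is initial and }b\in C.\tag{1}$$

The implication ⇐ is Lemma 3.2(c), applied to the acyclification. Conversely, let $u$ be a node outside $C$ in the earliest possible group, taking $u=a$ if possible. If $u\to b$, the lifted walk $a_0\leftarrow u_0\to b_1$ is open, with its first edge omitted if $u=a$. Otherwise $b\in C$, and the group of $b$ precedes that of $u$. If $C$ is not initial, there is a $c\in C$ with $u\to c$, and $a_0\leftarrow u_0\to c_1\leftarrow b_1$ is open. Open walks are $\sigma$-open, so (1) follows.

Let $r=\lfloor d/(8m)\rfloor$. Stage $g$ reveals the first two and last two groups of the set $R$ of unrevealed nodes, where $n=|R|\ge d/2$. If $A\subseteq C$, or $B=\emptyset$, or $C\cap R\in\{\emptyset,R\}$, the answer is already known by (1). Otherwise the default is "connected".

Declare a hit if $C\cap R$ consists of the first one or two groups of $R$, or $R\setminus C$ consists of the last one or two. A hit has probability $O(d^{-m})$. A wrong default without a hit requires $C\cap R$ to be an initial part of $R$ of size between $3m$ and $n-3m$. This has probability at most $\binom n{3m}^{-1}$.

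By (1), the class determines the ordered partition. So for large $d$, Lemma A.2 applies with $\varepsilon=\Theta(d^{-m})$ and $\delta=O(d^{-3m})$. ∎

**Proof of the lower bound in Theorem 3.8.** Let $k\ge2$, $L=\lceil k\log_2d\rceil$ and $r=\lfloor d/(4L)\rfloor$. Order $V$ uniformly at random, and draw $u\to v$ whenever $u\preceq v$.

For $g\le r+1$, obtain $R_g$ by deleting the first and last $(g-1)L$ nodes. Let $D_g$ consist of

- the set $Q$ of the first $k-1$ nodes of $R_g$,
- its $L$-th node $x$ and its $L$-th last node $y$,
- the set $T$ of its last $k-1$ nodes.

Give $D_g$ a hidden common parent, that is, add all bidirected edges within $D_g$, including loops. The graph is acyclic and its districts have size at most $2k$. Stage $g$ reveals the first and last $L$ nodes of $R_g$, in order.

Fix $g$ and $\xi_{<g}$. Write $R=R_g$, $D=D_g$ and $n=|R|\ge d/2$, and fix a test $(\mathcal A,\mathcal B,\mathcal C)$. Add to the lifted graph an unconditioned node $\lambda$ pointing to all copies of $D$. This changes no answer.

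*Step 1: a given node is rarely separated from $\lambda$.* Let $u\in R$ and $u_t\notin\mathcal C$, and put $C=\{v\in R:v_t\in\mathcal C\}$. Suppose that $u_t$ is not $d$-connected to $\lambda$. Then $u\notin D$. We consider walks within layer $t$.

If $w\in D$ precedes $u$, the walks $u\leftarrow w\leftarrow\lambda$ and $u\leftarrow v\to w\leftarrow\lambda$ show that $C$ contains all $v\preceq w$ in $R$. If $w\in D$ follows $u$, the walks $u\to w\leftarrow\lambda$ and $u\to v\leftarrow w\leftarrow\lambda$ show that $C$ contains no $v\succeq w$. According to the position of $u$ relative to $x$ and $y$, one of the following holds.

- (a) $Q\subseteq C$, and $C\cup\{u\}$ lies among the first $L$ nodes of $R$.
- (b) $C$ contains the first $L$ nodes of $R$ and none of the last $L$.
- (c) $T\subseteq R\setminus(C\cup\{u\})$, and $R\setminus C$ lies among the last $L$ nodes.

Call $u_t$ *lucky* if (a), (b) or (c) holds. This event is determined by $\xi_{\le g}$.

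If $|C|=k-1$, event (a) has probability at most $\binom n{k-1}^{-1}L/(n-k+1)$. If $|C|\ge k$, it has probability at most $(L/n)^{k+1}$. Event (c) is symmetric. Event (b) has probability at most $\binom{2L}L^{-1}\le d^{-k}$. Hence $u_t$ is lucky with probability $O(L/d^k)$.

*Step 2: a test makes at most two guesses, however many layers it has.* If the answer is "separated" for all orders of $R$, take this as the default. Otherwise the default is "connected". Fix one order of $R$ with that answer, and a shortest open walk $\pi$ from $\mathcal A\setminus\mathcal C$ to $\mathcal B\setminus\mathcal C$ that does not use $\lambda$.

Only the edges between two copies of nodes of $R$ depend on the order of $R$. If $\pi$ has no such edge, the default is always right. Otherwise let $z$ be the start of the first such edge and $z'$ the end of the last. Declare a hit if $z$ or $z'$ is unconditioned and lucky.

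Now take any order without a hit. If $z$ starts $\pi$, or $\pi$ arrives at $z$ with a tail, then $z$ is unconditioned and we can continue from $z$ to $\lambda$. Otherwise $\pi$ arrives by an edge $v_s\to z=u_t$, where $v$ precedes all of $R$. Directed edges are transitive and $\pi$ is shortest, so $z$ is a collider and $z\in\mathcal C$. Let $q$ be the first node of $R$. Then one of the continuations
$$v_s\to q_t\leftarrow\lambda,\qquad v_s\to u_t\leftarrow q_t\leftarrow\lambda$$
is open. In all cases the start of $\pi$ is connected to $\lambda$, and by symmetry so is its end. Joining the two walks at $\lambda$ shows that the default is right.

*Step 3.* The class determines the districts by Theorem 3.5. Given $\xi_{\le r}$, the district $D_{r+1}$ is a uniform $2k$-subset of at least $d/2$ nodes. Lemma A.2, with $\varepsilon=\Theta(L/d^k)$ and $\delta=0$, gives $\Omega(d^{k+1}/L^2)$. ∎

### A.4 Proof of the Upper Bounds in Theorem 3.8

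Here $k\ge3$ and $d$ is large. We refine a chain until all blocks have at most $m$ nodes, and then apply Proposition 3.6. By Markov's inequality, it suffices to bound the expected number of tests.

**Past tests.** Let $P$ and $K$ be disjoint, with $P$ and $P\cup K$ ancestral. For $a,q\in K$ and $C\subseteq K\setminus\{a\}$, say that the W-test $[a,q,C]$ *succeeds* if $a_0$ and $q_1$ are separated given $P_0\cup P_1\cup C_0$.

If $K$ is a block, a success yields a cut with $|K|$ more tests. Indeed, the set of $v\in K$ for which $[a,v,C]$ fails contains $a$ and misses $q$. It is closed under children in $K$ because $K_1$ is unconditioned.

**Lemma A.3 (Shielding a source).** *Let $q$ be a source of $K$, let $U\supseteq P\cup\{q\}$ be ancestral, and let $F$ be the district of $q$ in $\mathcal G[U]$. Put*
$$I=\mathrm{pa}(F)\cap K,\qquad J=\mathrm{de}(\mathrm{sib}(F)\setminus F)\cap K .$$
*Then $I\subseteq U$ and $J\cap U=\emptyset$. The test $[a,q,C]$ succeeds whenever $I\subseteq C$ and $J\cap(C\cup\{a\})=\emptyset$.*

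*Proof.* The first two claims hold because $U$ is ancestral and $F$ is a district of $\mathcal G[U]$.

Call a lifted node *dead* if none of its descendants, itself included, is conditioned or equals $a_0$. All nodes of $K_1$ and all copies of $\mathrm{sib}(F)\setminus F$ are dead. An open walk towards $a_0$ can neither reach a dead node with a head nor leave one with a tail.

Follow such a walk from its last visit to $q_1$. The other parents of $q_1$ are conditioned, as are all parents of conditioned copies of $F$. So the walk can only move along bidirected edges, through conditioned copies of $F$. It never reaches $a_0$. ∎

Now let $K$ be a block with prefix $P$ and size $n>m$. For a topological order of $K$, let $q$ be its first node and $D$ the district of $q$ in $\mathcal G[P\cup K]$. Let $Q$ and $T$ be the longest initial and final segments inside $D$. They are disjoint. Lemma A.3 with $U=P\cup Q$ shows that
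$$[a,q,Q]\text{ succeeds for each }a\in K\setminus D\text{ preceding all of }(D\cap K)\setminus Q.\tag{2}$$

**Scans.** For $j\ge1$, a *$j$-scan* performs the following $O(n^{j+1})$ tests.

- Run all $[a,v,C]$ with $|C|\le j$ and $v\in C$.
- Run all $[a,v,K\setminus\{a\}]$.
- For each nonempty $T'\subset K$ with $|T'|\le j$, look for one $a\in K\setminus T'$ such that $t\not\rightsquigarrow a\mid(P\cup K)\setminus T'$ for all $t\in T'$. If there is one, run $[a,v,K\setminus(T'\cup\{a\})]$ for all $v\in K$.

*The scan succeeds if $\min(|Q|,|T|)\le j$ for some order.* For $|Q|\le j$ this follows from (2). For $|T|\le j$, put $U=(P\cup K)\setminus T$. By Lemma A.3, the test $[a,q,K\setminus(T\cup\{a\})]$ succeeds for every $a\in K\setminus T$ outside $\mathrm{pa}(D\setminus T)$. The last node of $K\setminus T$ is such an $a$. If $T=\emptyset$, the scan tries every $a$. If $T\neq\emptyset$, the districts of $\mathcal G[U]$ with a sibling in $T$ are exactly those inside $D$. By Lemma 3.2(c), the search with $T'=T$ then accepts exactly these nodes $a$.

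**A separating family.** There is a family $\mathcal F$ of $O(d^{2/3})$ subsets of $V$ with the following property. For all disjoint nonempty $I,J$ with $|I||J|\le\frac1{16}\log^2d$, some member contains $I$ and misses $J$.

To see this for sizes $i,j$, include each node independently with probability $i/(i+j)$. Since $\log(1+x)\le\sqrt x$, a given pair is separated with probability
$$(1+j/i)^{-i}(1+i/j)^{-j}\ge e^{-2\sqrt{ij}}\ge d^{-1/2}.$$
By a union bound over at most $d^{i+j}$ pairs, $O(\sqrt d\log^3d)$ sets suffice for each of the $O(\log^4d)$ pairs of sizes.

**The cheap search.** On every block with $n>m$, first try the following.

- **(C1)** Run a $(k-2)$-scan.
- **(C2)** Run $[a,v,C\cap K]$ for all $C\in\mathcal F$, $a\in K\setminus C$ and $v\in K$.
- **(C3)** For each $v\in P$, let $P^v$ be the prefix of its current block. Find the set of $y\in K$ such that $y_0$ and $v_1$ are connected given $P_0\cup(P^v)_1$. This set is closed under children in $K$, so it is a cut unless it is $\emptyset$ or $K$.

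Over all blocks this costs $O(d^k+d^{11/3})=o(d^{k+1}/\log^2d)$ tests. Call a block *stuck* if no cut is found. In a stuck block, every topological order satisfies
$$|Q|\ge k-1,\qquad |T|\ge k-1,\qquad D\cap K\ne Q\cup T.\tag{3}$$
The first two statements follow from (C1). If the third failed, Lemma A.3 with $U=P\cup Q$ would give $I\subseteq Q$ and $J\subseteq T$. Then (C2) would succeed, with any $a\in K\setminus D$.

Any source can be placed first and any other sink last. Since $T\neq\emptyset$, all sources and sinks of a stuck block lie in one district of $\mathcal G$, which we call its *type*.

**The expensive search.** On a stuck block, interleave the following procedures test by test until one succeeds.

- **(E1)** Run a $(k-1)$-scan.
- **(E2)** For each $j\in\{k-1,k\}$, repeatedly run $[a,v,C]$ with a uniform $j$-subset $C\subset K$, uniform $v\in C$ and uniform $a\in K\setminus C$.
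- **(E3)** Repeatedly run $[a,v,C]$ with $a,v$ uniform in $K$, where $C$ contains each node of $K\setminus\{a\}$ independently with probability $1-n^{-1/2}$.

Let $\kappa(K)$ be the expected number of tests. If $|Q|\in\{k-1,k\}$ and $[a,q,Q]$ succeeds for $w$ nodes $a$, then (E2) gives
$$\kappa(K)=O(n^{|Q|+1}/w).\tag{4}$$

For even $m$, (3) forces $\min(|Q|,|T|)=k-1$, so (E1) gives $\kappa(K)=O(n^k)$. For odd $m$, the only other case is $|Q|=|T|=k$, so $\kappa(K)=O(n^{k+1})$. The next lemma charges the cost to the progress made afterwards.

**Lemma A.4 (Cost against progress).** *Let $K'\subset K$ be stuck blocks of different types in one run, with $|K'|>n/2$. Put $\Delta=|K\setminus K'|$. Then $\kappa(K)=O(\Delta n^k/\log^2d)$ for even $m$, and $\kappa(K)=O(\Delta n^k)$ for odd $m$.*

*Proof.* Let $P'$ be the prefix of $K'$. Choose a topological order of $K$ that lists $P'\setminus P$, then $K'$, then the rest. The first and last nodes of $K'$ lie outside $D$. Hence $Q\subseteq P'$, and $T$ follows $K'$.

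Define $F,I,J$ by Lemma A.3 with $U=P'$. We claim that (C3), applied to $K'$ with $v=q$, returned $J\cap K'$. A node $y\in J\cap K'$ has the open walk
$$y_0\leftarrow\dots\leftarrow y'_0\leftrightarrow c_0\leftrightarrow\dots\leftrightarrow q_1,$$
whose colliders lie in $F_0$. The other nodes of $K'$ are separated by Lemma A.3, applied to the set $(P'\cup K')\setminus P^q$ with prefix $P^q$ and $C=P'\setminus P^q$.

A source of $K'$ could lie in $J$ only by being a sibling of $F$, which its type excludes. Since $K'$ is stuck, it follows that $J\cap K'=\emptyset$. Thus
$$|I|+|J|\le\Delta .$$

*Even $m$.* If $\Delta\ge\log^2d/(32m)$, the bound $\kappa(K)=O(n^k)$ suffices. Assume otherwise. Search (C2) failed on $K$, so $\mathcal F$ does not separate $I$ from $J\cup\{a\}$ for $a\in K'$. Hence $|I|(|J|+1)>\frac1{16}\log^2d$. Both factors are at most $\Delta$, so both exceed $\log^2d/(16\Delta)>2m$.

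In particular $I\not\subseteq Q$, so some $x\in F\cap K$ lies outside $Q$. Likewise $J\not\subseteq T$, so some $y\in(\mathrm{sib}(F)\setminus F)\cap K$ lies outside $T$. The node $x$ precedes $K'$ and $y$ follows it. By (3) and $m=2k$,
$$D=Q\cup\{x,y\}\cup T,\qquad |Q|=|T|=k-1 .$$
Every node of $I\setminus D$ is therefore a parent of $x$, and satisfies (2). There are at least $|I|/2\ge\log^2d/(32\Delta)$ such nodes, so (4) gives the claim.

*Odd $m$.* If $\min(|Q|,|T|)=k-1$, use (E1). Otherwise $|Q|=|T|=k$ and $D=Q\cup\{x\}\cup T$ for a single node $x$. We may assume that $n$ is large.

If $x\notin P'$, then $I\subseteq Q$. By Lemma A.3, $[a,q,Q]$ succeeds for all $a\in K'$, and (4) gives $O(n^k)$.

If $x\in P'$, then $J\subseteq T$. When $|I|\le\sqrt n$, a trial of (E3) has $a\in K'$, $v=q$, $I\subseteq C$ and $C\cap T=\emptyset$ with probability $\Omega(n^{-1-k/2})$. So $\kappa(K)=O(n^k)$. When $|I|>\sqrt n$, the nodes of $I\setminus D$ are parents of $x$. Then (2) and (4) give $O(n^{k+1/2})$, which is $O(\Delta n^k)$ because $\Delta\ge|I|$. ∎

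**Summing the costs.** The stuck blocks with sizes in $(2^i,2^{i+1}]$ form at most $d/2^i$ disjoint nested sequences $K^{(1)}\supset\dots\supset K^{(s)}$. A later sub-block of a stuck block misses one of its sources or sinks, and hence a node of its type. So each type occurs at most $m$ times in a sequence.

For $j\le s-m$, Lemma A.4 therefore applies to $K^{(j)}$ with $\Delta\le|K^{(j)}|-|K^{(j+m)}|$. These differences sum to at most $m2^i$. For the last $m$ blocks, use the bounds stated before the lemma.

For even $m$, the sum of $\kappa$ over one sequence is thus
$$O\big(2^{i(k+1)}/\log^2d+2^{ik}\big).$$
Multiplying by $d/2^i$ and summing over $2^i\le d$ gives $O(d^{k+1}/\log^2d)$. For odd $m$, one sequence contributes $O(2^{i(k+1)})$, and the total is $O(d^{k+1})$. These bounds on $\sum_K\kappa(K)$ hold in every run, so they bound the expected cost of all expensive searches. ∎

### A.5 Proofs for Large Districts and Local Independence

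**Proof of Proposition 3.9.** Suppose there are $H$ candidate classes, and each test has a default answer that is wrong for at most $c$ of them. A deterministic algorithm with $t$ tests sees only default answers on all but $ct$ candidates. Averaging over coins, the success probability on a uniform candidate is at most $(ct+1)/H$.

(a) For each $S\subset V$ of size $d/2$, take directed cycles through $S$ and through $V\setminus S$, and a perfect matching directed out of $S$. This graph has the same acyclification as the graph in (1) with two groups. So a test with $A\not\subseteq C$ and $B\ne\emptyset$ finds a separation only if $C=S$. Take $H=\binom d{d/2}$ and $c=1$.

(b) For $a\in V$ and $S\subseteq V\setminus\{a\}$, draw edges from $S$ to $a$, and from $a$ to all remaining nodes. Let a hidden process $\lambda$ point to $V\setminus\{a\}$. For $d\ge3$, these $H=d2^{d-1}$ graphs have distinct profiles.

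Every unconditioned lifted node is connected to $\lambda$, except possibly a node $a_t$ with $\{v:v_t\in\mathcal C\}=S$. Fix one unconditioned node in each of $\mathcal A$ and $\mathcal B$; if there is none, the answer is trivial. A separation requires one of the two to be such an exception. Hence $c=2$. ∎

**Proof of Proposition 3.10.** For $a\neq b$, the node $b$ is $\mu$-connected from $a$ given $V\setminus\{a\}$ exactly when some walk from $a$, all of whose inner nodes are colliders, has a head at $b$. This says that $a\in\mathrm{pa}(D)$ for the district $D$ of $b$. So $d^2$ tests determine this parent set for each $b$.

Distinct districts have distinct parent sets, because the topologically last node of their union is a parent of only one of them. The districts are therefore known. By Lemma 3.4(b), the search for a cut can be restricted to the $O(d)$ subsets $Q$ of districts, and costs $O(d^2)$ tests. This gives a fine chain in $O(d^3)$ tests, and Proposition 3.6 completes the proof. ∎
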